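# A DIRECT PROOF OF THE CONDITION NUMBER BOUND FOR THE ALTERNATING LINEAR SCHEME IN THE TENSOR TRAIN FORMAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating linear scheme (ALS) and its two-component variant (MALS) replace a linear system for a tensor train by a sequence of small systems. Suppose that the system matrix is symmetric positive definite and that the fixed components are left-orthonormal before the free block and right-orthonormal after it. Holtz, Rohwedder, and Schneider [*SIAM J. Sci. Comput.*, 34 (2012), pp. A683–A713] proved that the small systems are then positive definite, with eigenvalues between the extreme eigenvalues of the original matrix. We prove their theorem in full by attaching the fixed components to an eigenvector one at a time and applying Pythagoras' theorem. No auxiliary lemma, interface matrix, or Kronecker product is needed, and one identity covers both sides of the train and both algorithms. The underlying fact, that isometries compose, is well known; the simplification consists in removing the intermediate constructions.

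**Key words.** tensor train, alternating linear scheme, density matrix renormalization group, condition number, matrix product states

**AMS subject classifications.** 15A69, 65F35, 65K10

## 1. Introduction.

A linear system posed on $\mathbb{R}^{n_1\times\cdots\times n_d}$ has too many unknowns to be treated directly once $d$ is large. The tensor train (TT) format [8] describes the unknown by $d$ components of order at most three. The ALS and MALS algorithms of Holtz, Rohwedder, and Schneider [4], close relatives of the density matrix renormalization group [11], optimize one or two of these components while the others stay fixed. The central structural result on these methods is [4, Theorem 4.1]: for a symmetric positive definite matrix and suitably orthonormalized components, no micro-iteration is worse conditioned than the original problem. It is still invoked to justify ALS solvers in applications; see, e.g., [5].

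The proof in [4] takes four steps. It first assembles the fixed components into left and right interface matrices $\mathbf{L}$ and $\mathbf{R}$. It then represents the map $\mathbf{P}$ from the free block to the full tensor as a Kronecker product $\mathbf{L}\otimes\mathbf{I}\otimes\mathbf{R}$. Next, an induction on each side shows that $\mathbf{L}$ and $\mathbf{R}$ are orthonormal, whence $\mathbf{P}^T\mathbf{P}=\mathbf{I}$. Finally, the Rayleigh–Ritz principle is applied. The induction is left to the reader in [4] and is written out, for instance, in [9, Lemma 10]. Dolgov and Savostyanov [1, section 3.1] follow the same route.

The shortest earlier argument known to us is the one customary in physics; see [10] and, for a recent account, [3, section III]. There, two copies of the train are contracted to form $\langle\mathbf{P}\mathbf{v},\mathbf{P}\mathbf{w}\rangle$, and the components cancel in pairs from the two ends.

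We work instead with a single copy of the train and evaluate it from the free block outward. Every step of this evaluation, on either side, is a multiplication by a matrix whose columns are orthonormal by hypothesis. The first three steps of [4] are thereby replaced by one application of Pythagoras' theorem per component.

The ingredients are not new. That a chain or branch of isometric components is isometric is stated, for example, in [2, section V.C] and [6, section 2]. Absorbing a neighbor into the free block is used in [1, section 3.3] to relate the one- and two-component systems. The concluding Rayleigh quotient bound is classical and is also used in [1, 4]. We claim only a more economical complete proof. Compared with [1, 4], it eliminates the auxiliary matrices and all statements about them. Compared with the cancellation argument, the gain is small: the doubled network and the separate left and right cancellation rules disappear, but the mechanism is the same.

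Section 2 collects the definitions. Section 3 contains the theorem, its proof, and a version for nonorthonormal components.

## 2. The TT format and the micro-iterations.

We recall the setting of [4]. Tensors are real and are denoted by capital letters $V$, and their vectorizations by $\mathbf{v}$. The squared norm $\|V\|^2=\|\mathbf{v}\|^2$ is the sum of the squares of all entries, so it does not depend on how the indices are ordered or grouped.

**2.1. Components and the retraction operator.** Let $n_1,\dots,n_d$ and $r_0,\dots,r_d$ be positive integers with $r_0=r_d=1$. A component is a tensor $U_\ell\in\mathbb{R}^{r_{\ell-1}\times n_\ell\times r_\ell}$ with entries $U_\ell(k_{\ell-1},x_\ell,k_\ell)$. Fixing $x_\ell$ gives an $r_{\ell-1}\times r_\ell$ matrix $\mathbf{U}_\ell(x_\ell)$, and the components represent the tensor with entries $\mathbf{U}_1(x_1)\cdots\mathbf{U}_d(x_d)$. We do not require this representation to be minimal.

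Let $j=1$ for ALS and $j=2$ for MALS, and let $1\le i\le d-j+1$. The $i$th micro-iteration replaces the components $U_i,\dots,U_{i+j-1}$ by one *free block*

$$V\in\mathbb{R}^{r_{i-1}\times n_i\times\cdots\times n_{i+j-1}\times r_{i+j-1}}.$$

The other components are called *fixed*. The *retraction operator* is the linear map given by

$$(P_{i,j}V)(x_1,\dots,x_d)=\mathbf{U}_1(x_1)\cdots\mathbf{U}_{i-1}(x_{i-1})\,\mathbf{V}(x_i,\dots,x_{i+j-1})\,\mathbf{U}_{i+j}(x_{i+j})\cdots\mathbf{U}_d(x_d), \tag{2.1}$$

and $\mathbf{P}_{i,j}$ is its matrix. For symmetric $\mathbf{A}$, the stationarity condition for the functional $\frac12\langle\mathbf{A}\mathbf{u},\mathbf{u}\rangle-\langle\mathbf{b},\mathbf{u}\rangle$, restricted to $\mathbf{u}=\mathbf{P}_{i,j}\mathbf{v}$, is the *micro-equation*

$$\mathbf{A}_i\mathbf{v}=\mathbf{P}_{i,j}^T\mathbf{b},\qquad \mathbf{A}_i:=\mathbf{P}_{i,j}^T\mathbf{A}\mathbf{P}_{i,j}. \tag{2.2}$$

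**2.2. Orthonormality.** The *left unfolding* of $U_\ell$ is the matrix with row index $(k_{\ell-1},x_\ell)$ and column index $k_\ell$. The *right unfolding* has row index $(k_\ell,x_\ell)$ and column index $k_{\ell-1}$. The component is *left-orthonormal* or *right-orthonormal* if the corresponding unfolding has orthonormal columns.

For a fixed component, let $\mathbf{Q}_\ell$ be its left unfolding if $\ell<i$ and its right unfolding if $\ell\ge i+j$. In both cases, *the column index of $\mathbf{Q}_\ell$ is the rank index that points toward the free block*.

ALS and MALS start at $i=1$ with all fixed components right-orthonormal. When the block moves one position to the right, the component it leaves behind is chosen left-orthonormal, by a QR decomposition or a possibly truncated SVD. When it moves to the left, that component is chosen right-orthonormal. Components that remain fixed are not altered. Hence, in every micro-iteration, each $\mathbf{Q}_\ell$ has orthonormal columns.

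## 3. Conditioning of the micro-equations.

Throughout this section, $\Lambda_{\min},\Lambda_{\max}$ are the extreme eigenvalues of $\mathbf{A}$, and $\lambda_{\min},\lambda_{\max}$ are those of $\mathbf{A}_i$. Condition numbers refer to the Euclidean norm.

**3.1. Orthonormal components.** The following is [4, Theorem 4.1].

THEOREM 3.1. *Let $\mathbf{A}$ be symmetric positive definite and $j\in\{1,2\}$. Assume that $U_1,\dots,U_{i-1}$ are left-orthonormal and $U_{i+j},\dots,U_d$ are right-orthonormal.*

(a) *The matrix $\mathbf{A}_i$ is symmetric positive definite. Thus* (2.2) *has exactly one solution, and the update of the free block is well defined.*

(b) *The eigenvalues satisfy*

$$\Lambda_{\min}\le\lambda_{\min}\le\lambda_{\max}\le\Lambda_{\max}. \tag{3.1}$$

*Consequently, $\operatorname{cond}\mathbf{A}_i\le\operatorname{cond}\mathbf{A}$ in every micro-iteration of ALS and MALS.*

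*Proof.* By (2.2), $\mathbf{A}_i$ is symmetric. Let $\mathbf{A}_i\mathbf{v}=\lambda\mathbf{v}$ with $\|\mathbf{v}\|=1$. Evaluate $\mathbf{u}=\mathbf{P}_{i,j}\mathbf{v}$ by multiplying out (2.1) from the inside: start with $W=V$, and attach $U_{i-1},\dots,U_1$ and then $U_{i+j},\dots,U_d$, one at a time. The component $U_\ell$ being attached shares exactly one index $k$ with the current tensor $W$, namely the column index of $\mathbf{Q}_\ell$. So $W$ is replaced by

$$W'(p,q)=\sum_k \mathbf{Q}_\ell(p,k)\,W(k,q), \tag{3.2}$$

where $p$ collects the other indices of $U_\ell$ and $q$ those of $W$. The columns of $\mathbf{Q}_\ell$ are orthonormal, so Pythagoras' theorem gives $\sum_p W'(p,q)^2=\sum_k W(k,q)^2$ for each $q$. Thus no step changes the norm, and $\|\mathbf{u}\|=1$. Therefore

$$\lambda=\langle\mathbf{A}_i\mathbf{v},\mathbf{v}\rangle=\langle\mathbf{A}\mathbf{u},\mathbf{u}\rangle\in[\Lambda_{\min},\Lambda_{\max}], \tag{3.3}$$

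because expanding the unit vector $\mathbf{u}$ in an orthonormal eigenbasis of $\mathbf{A}$ exhibits $\langle\mathbf{A}\mathbf{u},\mathbf{u}\rangle$ as a weighted mean of the eigenvalues. This proves (3.1). Since $\Lambda_{\min}>0$, part (a) follows, and so does

$$\operatorname{cond}\mathbf{A}_i=\lambda_{\max}/\lambda_{\min}\le\Lambda_{\max}/\Lambda_{\min}=\operatorname{cond}\mathbf{A}.$$

By section 2.2, the orthonormality hypothesis holds in every micro-iteration. ∎

*Remark.* The two facts established along the way are themselves instances of the theorem, so every proof must yield them. The identity $\|\mathbf{P}_{i,j}\mathbf{v}\|=\|\mathbf{v}\|$ is (3.1) for $\mathbf{A}=\mathbf{I}$. The bound on $\langle\mathbf{A}\mathbf{u},\mathbf{u}\rangle$ for a unit vector $\mathbf{u}$ is (3.1) for $d=i=2$, $j=n_2=r_1=1$, and $\mathbf{Q}_1=\mathbf{u}$.

**3.2. Nonorthonormal components.** It is remarked in [4] that without orthonormalization, part (a) survives while part (b) can fail. Some rank assumption is needed for the first claim, since a vanishing fixed component gives $\mathbf{A}_i=\mathbf{0}$. The proof above supplies a sufficient assumption and a bound on the loss of conditioning. This supplement plays no role in Theorem 3.1.

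PROPOSITION 3.2. *Let $\mathbf{A}$ be symmetric positive definite. Suppose that for each fixed component, $\mathbf{Q}_\ell$ has full column rank, with smallest and largest singular values $\alpha_\ell$ and $\beta_\ell$. Put $\alpha=\prod_\ell\alpha_\ell$ and $\beta=\prod_\ell\beta_\ell$, the products running over the fixed components. Then*

$$0<\alpha^2\Lambda_{\min}\le\lambda_{\min}\le\lambda_{\max}\le\beta^2\Lambda_{\max}. \tag{3.4}$$

*In particular, if $\|\mathbf{Q}_\ell^T\mathbf{Q}_\ell-\mathbf{I}\|_2\le\varepsilon<1$ for all fixed components, then*

$$\operatorname{cond}\mathbf{A}_i\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{d-j}\operatorname{cond}\mathbf{A}.$$

*Proof.* Take $\lambda,\mathbf{v},\mathbf{u}$ as before. Step (3.2) now gives $\alpha_\ell\|W\|\le\|W'\|\le\beta_\ell\|W\|$, so $\alpha\le\|\mathbf{u}\|\le\beta$. Since $\lambda=\langle\mathbf{A}\mathbf{u},\mathbf{u}\rangle$ lies between $\Lambda_{\min}\|\mathbf{u}\|^2$ and $\Lambda_{\max}\|\mathbf{u}\|^2$, we obtain (3.4). Under the last assumption, $1-\varepsilon\le\alpha_\ell^2\le\beta_\ell^2\le1+\varepsilon$ holds for each of the $d-j$ fixed components. ∎

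## 4. Conclusion and outlook.

For a symmetric positive definite system and orthonormalized fixed components, the stability theorem for ALS and MALS follows from evaluating the tensor train outward from the free block. The norm is preserved at each step, so every eigenvalue of a micro-iteration matrix is a Rayleigh quotient of the original matrix.

The linear shape of the train was used only to ensure that each new component shares a single index with the part already assembled. This also holds in a tree network when the components are attached in order of increasing distance from the free block. The proof therefore carries over to trees, such as the hierarchical Tucker format for which ALS and MALS are developed in [7], provided each fixed component is orthonormal with respect to the index pointing toward the free block. Our results concern the conditioning of the individual micro-equations; convergence of the sweeps is a separate question.
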